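# Tight Sample Complexity of Boosting Axis-Parallel Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples are needed for learning when axis-parallel boxes in $\mathbb R^d$ supply weak classifiers with advantage $\gamma$. This number is governed by the $\gamma$-VC dimension of boxes, and we prove that this dimension is $\Theta(\gamma^{-1}\log^{d-1/2}(1/\gamma))$ for every fixed $d\ge2$. The previous lower bound had the exponent $(d-1)/2$. The same formula holds for decision trees of any fixed depth of at least two, with $d$ replaced by the smaller of the depth and the dimension. The proof also gives, in every dimension $d\ge 2$, the exact order of the combinatorial discrepancy of boxes (Tusnády's problem), of the metric entropy of multivariate distribution functions, and of the logarithm of the small ball probability of the Brownian sheet.

## 1 Introduction

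This paper asks how expressive a large-margin vote of simple rules can be, and hence how much data is needed to learn one. We answer the question, up to factors that depend only on the dimension and the depth, when the rules are axis-parallel boxes or decision trees in $\mathbb R^d$.

Boosting assumes that under every weighting of the data, some member of a base class $\mathcal B$ has correlation at least $\gamma$ with the labels. The usual sample complexity bounds under this assumption grow like $1/\gamma^2$, and depend on $\mathcal B$ only through its VC dimension. For a particular base class they can be far from the truth. Alon, Gonen, Hazan and Moran [1] therefore introduced the *$\gamma$-VC dimension* $\mathrm{VC}_\gamma(\mathcal B)$, the size of the largest set on which every labeling satisfies the assumption.

Da Cunha, Larsen and Zou [2] showed that this quantity is the right measure of the sample complexity of weak-to-strong learning. For the class $\mathcal R_d$ of boxes, with $d\geq 2$ fixed, they proved
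$$
\Omega\!\left(\frac{\log^{(d-1)/2}(1/\gamma)}{\gamma}\right)\le \mathrm{VC}_\gamma(\mathcal R_d)\le O\!\left(\frac{\log^{d-1/2}(1/\gamma)}{\gamma}\right).
$$
The power of $1/\gamma$ is the same in all dimensions. The effect of the dimension on the rate therefore lies entirely in the logarithmic factor, and there the two exponents differ by $d/2$.

We close this gap by showing that the upper bound is correct. As a result, the number of examples needed for expected error $\epsilon$ is
$$
n(\epsilon,\gamma,\mathcal R_d)=\Theta\!\left(\frac{\log^{d-1/2}(1/\gamma)}{\gamma\,\epsilon}\right).
$$

The main step is to build a mixture of boxes that correlates well with a random function. We choose the first coordinate of the corner of a box a few binary digits at a time, and gain some correlation from each choice. The difficulty is that these choices distort the conditional distribution of the other coordinates, which can ruin the later gains. We prevent this by linear constraints that keep this distribution exactly uniform on all sufficiently large dyadic boxes. The constraints imply that a certain Gram matrix has many eigenvalues of the right size. This in turn leaves enough room to impose the constraints again in the next step.

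### Related work

The upper bound for boxes comes from discrepancy theory. Tusnády's problem asks for the worst-case discrepancy of $n$ points with respect to boxes. Nikolov [3] proved the upper bound $O(\log^{d-1/2}n)$, and Matoušek, Nikolov and Talwar [4] proved the lower bound $\Omega(\log^{d-1}n)$. A $\gamma$-shattered set of $n$ points has discrepancy $\Omega(\gamma n)$, so our lower bound necessarily closes this gap as well.

A corresponding gap appears for the metric entropy of distribution functions [5] and for small ball probabilities of the Brownian sheet. In the plane it was closed by Talagrand [6]. Temlyakov [7] gave a proof of the underlying inequality by Riesz products, a tool brought to discrepancy theory by Halász [8]. For $d\ge3$, the bound conjectured to be sharp is due to Dunker, Kühn, Lifshits and Linde [9]. In the other direction, the best result that we know of is that of Bilyk, Lacey and Vagharshakyan [10], who improve on the orthogonality bound by a small power of the logarithm.

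The lower bounds of [6, 7, 10] go through the *small ball inequality*, which concerns sums of Haar functions with arbitrary coefficients. Our construction is also a product of Riesz type, and like the argument of [11] it proceeds along one coordinate. However, we treat only random coefficients, and we adapt each factor to the previous ones. We do not prove the small ball inequality itself.

We pass from entropy to shattering by a theorem of Mendelson and Vershynin [12]. Rudelson and Vershynin [13] showed that the two notions are equivalent under a regularity condition, so the planar case of our result could also be derived from [5, 6, 13]. The new construction is needed for $d\ge3$. In Lemma 6.1 we account for the large eigenvalues of a matrix by their number and for the others by their sum. Sabato, Srebro and Tishby [14] use a split of this kind for Euclidean margins. Imposing a small proportion of linear constraints is a familiar device in partial coloring arguments [15].

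## 2 Problem setting and definitions

Let $\mathcal B$ be a class of functions from $\mathbb R^d$ to $\{\pm1\}$.

**Definition 2.1** ([1]). A finite labeled sample is ***$\gamma$-realizable*** if for every distribution $Q$ on it there is $h\in\mathcal B$ with $\mathbb E_{(p,y)\sim Q}[y\,h(p)]\ge\gamma$. A finite set is ***$\gamma$-shattered*** if all its labelings are $\gamma$-realizable. The ***$\gamma$-VC dimension*** $\mathrm{VC}_\gamma(\mathcal B)$ is the largest size of a $\gamma$-shattered set.

If $S$ is $\gamma$-shattered, then
$$
\max_{h\in\mathcal B}\sum_{p\in S}a_p\,h(p)\ \ge\ \gamma\|a\|_1\qquad\text{for all }a\in\mathbb R^S. \tag{1}
$$
To see this, label $p$ by the sign of $a_p$ and give it weight proportional to $|a_p|$.

A distribution over labeled examples is $\gamma$-realizable if samples from it are almost surely $\gamma$-realizable. The **sample complexity** $n(\epsilon,\gamma,\mathcal B)$ is the least sample size with which some learner has expected error at most $\epsilon$ on every such distribution. If $\mathrm{VC}_\gamma(\mathcal B)\ge2$ and $\epsilon$ is below an absolute constant, then
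$$
n(\epsilon,\gamma,\mathcal B)=\Theta(\mathrm{VC}_\gamma(\mathcal B)/\epsilon). \tag{2}
$$
Indeed, the $\gamma$-realizable labelings of any $n+1$ points form a class of VC dimension at most $\mathrm{VC}_\gamma(\mathcal B)$. The one-inclusion predictor [16] therefore has expected error at most $\mathrm{VC}_\gamma(\mathcal B)/(n+1)$. The lower bound is that of [17], applied to a $\gamma$-shattered set. See [2] for a boosting-style algorithm.

A box is a product of intervals, possibly unbounded. We consider three base classes:

- $\mathcal R_d$ consists of the functions $\pm(2\cdot\mathbf 1_R-1)$, where $R$ is a box.
- $\mathcal O_d\subseteq\mathcal R_d$ consists of those for which $R$ is an orthant $\{p: p\le v\}$, where the inequality is coordinatewise.
- $\mathcal T_{d,D}$ consists of the decision trees of depth at most $D$ whose nodes compare one coordinate with a threshold.

Allowing negations in $\mathcal R_d$ does not affect our results. The complement of a box is a disjoint union of $2d$ boxes, some possibly empty, so disallowing negations changes margins by a factor of at most $4d$.

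Throughout, $d\ge2$ is fixed. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, and also on $D$ where trees are concerned. We write $\asymp$ for equality up to such constants, and set
$$
H_d(\epsilon)=\epsilon^{-1}\log^{d-1/2}(1/\epsilon),\qquad 0<\epsilon\le 1/2 .
$$
The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the size of a finite set, or the volume of a region.

### Results used from the literature

**Theorem 2.2** (Nikolov [3]). *Any $n\ge2$ points in $\mathbb R^d$ can be colored by $\pm1$ so that the sum of the colors in every box is at most $C\log^{d-1/2}n$ in absolute value.*

**Theorem 2.3** (Lovász, Spencer and Vesztergombi [18]). *Consider a system of subsets of a finite set $S$, whose restriction to every subset of $S$ has discrepancy at most $\Delta$. Then for every $x\in[0,1]^S$ there is $\chi\in\{0,1\}^S$ with $|\sum_{p\in R}(x_p-\chi_p)|\le2\Delta$ for all sets $R$ in the system.*

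**Theorem 2.4** (Blei, Gao and Li [5]). *For $\epsilon\le1/2$, the distribution functions of probability measures on $[0,1]^d$ can be covered by $\exp(CH_d(\epsilon))$ balls of radius $\epsilon$ in $L_2([0,1]^d)$.*

**Theorem 2.5** (Mendelson and Vershynin [12]). *There is an absolute constant $c_0>0$ with the following property. Let $0<t<1$, and let $\mathcal N$ be a finite set of $[-1,1]$-valued functions on a probability space, with pairwise $L_2$ distances at least $t$. Then there are a set $S$ of at least $c_0\log|\mathcal N|/\log(2/t)$ points and numbers $(r_p)_{p\in S}$, such that for every $y\in\{\pm1\}^S$ some $f\in\mathcal N$ satisfies $y_p(f(p)-r_p)\ge c_0t$ for all $p\in S$.*

We also use Gaussian concentration. If $Y,Y_1,\dots,Y_N$ are $\sigma$-Lipschitz functions of a standard Gaussian vector, then
$$
\mathbb P[Y\le \mathbb EY-t]\le e^{-t^2/(2\sigma^2)},\qquad 
\mathbb E\max_iY_i\le\max_i\mathbb EY_i+\sigma\sqrt{2\log N}. \tag{3}
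$$

## 3 The width of a set of mixtures

For a probability measure $\mu$ on $[0,1]^d$, define the mixture of orthants
$$
f_\mu(p)=\int \mathbf 1[p\le v]\,d\mu(v),\qquad p\in[0,1]^d .
$$
Let $\mathcal F_d$ be the set of all such functions. Up to a reflection of the cube these are the distribution functions, so Theorem 2.4 applies to $\mathcal F_d$. By Fubini's theorem, for every $e\in L_2=L_2([0,1]^d)$,
$$
\langle f_\mu,e\rangle=\int\Big(\int_{[0,v]}e\Big)\,d\mu(v). \tag{4}
$$
We measure the richness of a set of mixtures by how well it correlates with a random function.

**Definition 3.1.** An orthonormal system $e_1,\dots,e_M$ in $L_2$ is ***flat*** if $\sum_ie_i^2=M$ almost everywhere. Given such a system, let $u=\sum_i g_ie_i$, where the $g_i$ are independent standard Gaussians. The ***width*** and the ***radius*** of a finite set $\mathcal A\subset L_2$ are
$$
w(\mathcal A)=\mathbb E\max_{f\in\mathcal A}\langle f,u\rangle,\qquad 
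\mathrm{rad}(\mathcal A)=\max_{f\in\mathcal A}\Big(\sum_i\langle f,e_i\rangle^2\Big)^{1/2}.
$$

The maximum that defines the width is a $\mathrm{rad}(\mathcal A)$-Lipschitz function of $g$, and $w(\mathcal A)\le\mathrm{rad}(\mathcal A)\sqrt M$. When this inequality is tight up to a constant, $\mathcal A$ contains exponentially many well-separated functions.

**Lemma 3.2.** *If $t>0$ and $w(\mathcal A)\ge2t\sqrt M$, then $\mathcal A$ has a subset $\mathcal N$ with pairwise $L_2$ distances at least $t$ and*
$$
\log|\mathcal N|\ge \frac{t^2M}{2\,\mathrm{rad}(\mathcal A)^2}.
$$

*Proof.* Let $\mathcal N$ be a maximal $t$-separated subset. Every member of $\mathcal A$ is within distance $t$ of $\mathcal N$, and $\mathbb E\|u\|_2\le\sqrt M$. By (3),
$$
2t\sqrt M\le w(\mathcal A)\le \mathrm{rad}(\mathcal A)\sqrt{2\log|\mathcal N|}+t\sqrt M .\qquad\square
$$

## 4 An upper bound using discrepancy

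For boxes, the following bound is Theorem 1.6 of [2]. We give a short proof that also covers trees, whose leaves may involve different sets of coordinates.

**Theorem 4.1.** *Let $\gamma\le1/2$, $D\ge2$ and $d_0=\min(d,D)$. Then*
$$
\mathrm{VC}_\gamma(\mathcal R_d)\le CH_d(\gamma)\qquad\text{and}\qquad \mathrm{VC}_\gamma(\mathcal T_{d,D})\le CH_{d_0}(\gamma).
$$

*Proof.* In the case of boxes put $d_0=d$. Let $S$ be a $\gamma$-shattered set of size $n\ge2$. For each of the $J=\binom d{d_0}$ sets $E$ of $d_0$ coordinates, let
$$
\|a\|_E=\max_R\Big|\sum_{p\in S\cap R}a_p\Big|,
$$
where $R$ ranges over the boxes that constrain only coordinates in $E$. Every base classifier is a signed sum of at most $C$ indicators of such boxes. Hence (1) gives $\gamma\|a\|_1\le C\max_E\|a\|_E$ for all $a\in\mathbb R^S$.

Theorem 2.2 applies to the projection onto $E$ of any subset of $S$, since points with equal projections can first be cancelled in pairs. By Theorem 2.3, for each $E$, every $x\in[0,1]^S$ is within $C\log^{d_0-1/2}n$ of some vertex $\chi_E(x)\in\{0,1\}^S$ in $\|\cdot\|_E$.

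Partition $[0,1]^S$ into at most $2^{Jn}$ parts according to the tuple $(\chi_E(x))_E$. Each part has $\ell_1$ diameter at most $r=C\gamma^{-1}\log^{d_0-1/2}n$. It therefore lies in an $\ell_1$ ball of volume $(2r)^n/n!\le(2er/n)^n$. Comparing volumes gives $n\le2^{J+1}er$, which implies $n\le CH_{d_0}(\gamma)$. $\square$

## 5 Lower bounds on the $\gamma$-VC dimension using widths

Applying Theorem 2.5 directly to $\mathcal F_d$ at a small scale $\delta$ would lose a factor of $\log(1/\delta)$, which we cannot afford. We avoid this loss by first passing to functions whose values are of order $\delta$.

**Theorem 5.1.** *Fix $c_1,C_1>0$. There are $c,\delta_0>0$, depending only on $c_1$, $C_1$ and $d$, such that the following holds for $\delta\le\delta_0$. Suppose that for some flat system of size $M\ge c_1H_d(\delta)$, a finite set $\mathcal A\subset\mathcal F_d$ satisfies*
$$
\mathrm{rad}(\mathcal A)\le C_1\delta,\qquad w(\mathcal A)\ge c_1\delta\sqrt M. \tag{5}
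$$
*Then $\mathrm{VC}_{c\delta}(\mathcal O_d)\ge cM$.*

*Proof.* In this proof, constants may also depend on $c_1$ and $C_1$.

**Localization.** Let $K\ge1$, and assume $K\delta\le1/2$. By Theorem 2.4, we can partition $\mathcal A$ into $N$ nonempty sets $\mathcal A_i$ of $L_2$ diameter at most $2K\delta$, where
$$
\log N\le CH_d(K\delta)\le CM/K
$$
and $C$ does not depend on $K$. By (3),
$$
w(\mathcal A)\le\max_iw(\mathcal A_i)+C_1\delta\sqrt{2CM/K}.
$$
Fix $K$ so that the last term is at most $\frac12c_1\delta\sqrt M$, and set $\delta_0=1/(2K)$. Take a part $\mathcal A_i$ of largest width and any $f_0\in\mathcal A_i$, and put $\mathcal H=\mathcal A_i-f_0$. Translation does not change the width, so
$$
w(\mathcal H)\ge\tfrac12c_1\delta\sqrt M,\qquad \|f\|_2\le2K\delta\ \text{ for all }f\in\mathcal H .
$$

**Clipping.** Let $\bar f$ be $f$ clipped to $[-B\delta,B\delta]$, and let $\bar{\mathcal H}=\{\bar f:f\in\mathcal H\}$. By the inequalities of Hölder and Chebyshev,
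$$
\|f-\bar f\|_{4/3}\le\|f\|_2\cdot\big|\{|f|>B\delta\}\big|^{1/4}\le 2K\delta\sqrt{2K/B}.
$$
By flatness, $u(p)$ is Gaussian with variance $M$ for almost every $p$. Thus $\mathbb E\|u\|_4\le(3M^2)^{1/4}\le2\sqrt M$, and
$$
w(\bar{\mathcal H})\ge w(\mathcal H)-4K\sqrt{2K/B}\;\delta\sqrt M\ge\tfrac14c_1\delta\sqrt M
$$
for a sufficiently large constant $B\ge c_1$. Also $\mathrm{rad}(\bar{\mathcal H})\le2K\delta$, by Bessel's inequality. By Lemma 3.2, $\bar{\mathcal H}$ contains $e^{cM}$ functions with pairwise distances at least $c_1\delta/8$.

**Shattering.** Divide these functions by $B\delta$ and apply Theorem 2.5 with the constant $t=c_1/(8B)$. We obtain a set $S\subset[0,1]^d$ with $|S|\ge cM$, levels $r_p$, and for each $y\in\{\pm1\}^S$ a function $f_y\in\mathcal H$ with $y_p(\bar f_y(p)-r_p)\ge c\delta$ on $S$. Adding the inequalities for $y$ and $-y$ gives
$$
y_p\big(\bar f_y(p)-\bar f_{-y}(p)\big)\ge2c\delta\qquad\text{for all } p\in S.
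$$
Clipping is nondecreasing and 1-Lipschitz, so the same inequality holds without the bars.

Finally, $f_y-f_{-y}=f_\mu-f_{\mu'}$ for two probability measures $\mu,\mu'$. Writing $h_v(p)=2\cdot\mathbf 1[p\le v]-1$, we have
$$
f_\mu-f_{\mu'}=\tfrac12\int h_v\,d\mu(v)+\tfrac12\int(-h_v)\,d\mu'(v).
$$
This is an average of members of $\mathcal O_d$, and it has margin $2c\delta$ on the labeling $y$. Under any distribution on $S$, some member of $\mathcal O_d$ therefore has correlation at least $2c\delta$ with $y$. $\square$

It remains to find sets that satisfy (5) with $M$ as large as $H_d(\delta)$.

## 6 A lower bound for orthants

Each step of our construction selects a bounded function that correlates with a random sum and satisfies prescribed linear constraints. The next lemma shows that two traces of a Gram matrix suffice to guarantee this. It is proved in the appendix.

**Lemma 6.1.** *For $0<\alpha\le1\le A$ there are $\eta,\Lambda,n_0>0$ with the following property. Let $\nu$ be a probability measure, let $n\ge n_0$, and let $\phi_1,\dots,\phi_n$ be measurable functions with $\sum_i\phi_i^2\le q$ everywhere. Suppose that the matrix $G_{ij}=\frac nq\int\phi_i\phi_j\,d\nu$ satisfies*
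$$
\operatorname{tr}G\ge\alpha n,\qquad \operatorname{tr}G^2\le An .
$$
*Then for every subspace $W\subseteq L_1(\nu)$ of dimension at most $\eta n$, there is a finite set $\Psi$ of $[-1,1]$-valued measurable functions such that, writing $b(\psi)=(\int\psi\phi_i\,d\nu)_{i\le n}$:*

- *(a) $\int\psi f\,d\nu=0$ for all $\psi\in\Psi$ and $f\in W$;*
- *(b) $|b(\psi)|^2\le\Lambda q/n$ for all $\psi\in\Psi$;*
- *(c) $\mathbb E\max_{\psi\in\Psi}\langle b(\psi),g\rangle\ge\alpha\sqrt q/25$, where $g$ is a standard Gaussian vector in $\mathbb R^n$.*

We will apply the lemma to tent functions on dyadic boxes. Let $k=d-1$, and write points of $[0,1)^d$ as $(x,z)$, with $x\in[0,1)$ and $z\in[0,1)^k$.

A dyadic box $R=R_1\times\dots\times R_k\subseteq[0,1)^k$ is a product of half-open dyadic intervals. If $|R_i|=2^{-r_i}$, its *shape* is $r=(r_1,\dots,r_k)$ and its *level* is $r_1+\dots+r_k$. Let $\mathcal D_s$ be the set of dyadic boxes of level $s$. There are $q_s=\binom{s+k-1}{k-1}$ shapes of level $s$, and the boxes of each shape tile $[0,1)^k$. Hence $|\mathcal D_s|=q_s2^s$.

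For a dyadic interval $I$, the tent $\tau_I$ is the continuous function that vanishes outside $I$, equals 1 at the midpoint of $I$, and is affine on each half of $I$. Put $\phi_R(z)=\prod_i\tau_{R_i}(z_i)$. Then $\sum_{R\in\mathcal D_s}\phi_R^2\le q_s$ everywhere.

The following lemma, also proved in the appendix, supplies the two trace bounds.

**Lemma 6.2.** *Let $\rho$ be a probability density on $[0,1)^k$ such that*

- *(U) $\int_Q\rho=|Q|$ for every dyadic box $Q$ of level at most $s+2k$;*
- *(S) $\int_Q\rho\le2^{1+\ell/2}|Q|$ for every $\ell\ge0$ and every $Q\in\mathcal D_{s+\ell}$.*

*Then the matrix $G_{RR'}=2^s\int\phi_R\phi_{R'}\rho$, indexed by $\mathcal D_s$, satisfies $\operatorname{tr}G\ge\alpha|\mathcal D_s|$ and $\operatorname{tr}G^2\le A|\mathcal D_s|$, where*
$$
\alpha=8^{-k},\qquad A=\sum_{\ell\ge0}(2\ell+1)^k\,2^{1-\ell/2}.
$$

Let $\eta,\Lambda,n_0$ be given by Lemma 6.1 for these values of $\alpha$ and $A$. Fix an integer $L\ge\max(3,2k)$ with $2^{2k-L}\le\eta$. All these numbers depend only on $d$.

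**Theorem 6.3.** *There are $c_1,C_1>0$, depending only on $d$, such that the following holds. Let $m$ be a sufficiently large multiple of $2L$, and let $\delta=\sqrt m\,2^{-m}$. Then there are a flat system of size $M\asymp m^{d-1}2^m\asymp H_d(\delta)$ and a finite set $\mathcal A\subset\mathcal F_d$ that satisfy (5).*

*Proof.* Write $m=2LT$. For $0\le j\le T$, let $\mathcal I_j$ be the set of dyadic intervals in $[0,1)$ of length $2^{-jL}$, and let $s_j=m-jL\in[m/2,m]$. We call $\mathcal I_j$ generation $j$. The children of $I\in\mathcal I_j$ are its subintervals in $\mathcal I_{j+1}$. Let $\mathcal I=\mathcal I_0\cup\dots\cup\mathcal I_{T-1}$.

**The flat system.** For $I\in\mathcal I$, let $\theta_I$ take the values $-1,+1,+1,-1$ on the four consecutive quarters of $I$, and 0 elsewhere. Let $\omega_I$ be the sum of the tents on these four quarters, taken with the same signs. Then, for $I,I'\in\mathcal I$,
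$$
\int\omega_I=0,\qquad \int\omega_I\theta_{I'}=\begin{cases}|I|/2&\text{if }I=I',\\0&\text{otherwise.}\end{cases} \tag{6}
$$
Only the case of strictly nested intervals needs comment. If $I\subsetneq I'$, then $\theta_{I'}$ is constant on $I$. If $I'\subsetneq I$, then $\omega_I$ is affine on $I'$ because $L\ge3$. The function $\theta_{I'}$ is orthogonal to affine functions, since it has mean zero and is symmetric about the midpoint of $I'$.

For $j<T$, $I\in\mathcal I_j$ and $R\in\mathcal D_{s_j}$, define
$$
e_{I,R}(x,z)=\kappa\,\omega_I'(x)\prod_{i=1}^k\tau_{R_i}'(z_i),\qquad\kappa=2^{-d-2-m/2}.
$$
The box $I\times R$ has volume $2^{-m}$, and $|e_{I,R}|=2^{m/2}\mathbf 1_{I\times R}$ almost everywhere. Each $e_{I,R}$ is a combination of four tensor Haar functions, and different pairs $(I,R)$ use different ones. The system is therefore orthonormal.

For each generation and each shape, the $2^m$ boxes $I\times R$ tile the cube. So the system is flat, and its size is
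$$
M=2^m\sum_{j<T}q_{s_j}\asymp m^{d-1}2^m .
$$
Moreover, the integral of $e_{I,R}$ over $[0,(x,z)]$ equals $\kappa\,\omega_I(x)\phi_R(z)$. Write $u=\sum g_{I,R}\,e_{I,R}$ and $g_I=(g_{I,R})_R$.

**A measure adapted to $u$.** For every $j\le T$ and $I\in\mathcal I_j$, we define a probability density $\rho_I$ on $[0,1)^k$ that satisfies (U) with $s=s_j$ and, for $j\ge 1$, is at most twice the density of its parent. We start with $\rho_{[0,1)}\equiv1$.

Suppose that the densities are defined up to generation $j<T$. Let $I\in\mathcal I_j$ and $s=s_j$. We first check that $\rho_I$ satisfies (S). Given $Q\in\mathcal D_{s+\ell}$, let $I^*$ be the ancestor that lies $i=\min(j,\lceil\ell/L\rceil)$ generations above $I$. Either $I^*$ is the root, or $s_{j-i}\ge s+\ell$. In both cases $\int_Q\rho_{I^*}=|Q|$. Since $\rho_I\le2^i\rho_{I^*}$ and $i\le1+\ell/2$, condition (S) follows.

By Lemma 6.2, we may apply Lemma 6.1 to the measure $\rho_I\,dz$ and the functions $(\phi_R)_{R\in\mathcal D_s}$, with $q=q_s$ and $n=q_s2^s$. Here $n\ge n_0$ because $m$ is large. We take
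$$
W=\operatorname{span}\{\mathbf 1_Q:Q\in\mathcal D_{s-L+2k}\},\qquad \dim W\le q_s2^{s-L+2k}\le\eta n .
$$
Let $\Psi_I$ be the resulting finite set, fixed as a function of $I$ and $\rho_I$. Let $\psi_I\in\Psi_I$ maximize $\langle b(\psi),g_I\rangle$, with ties broken in a fixed order, and put $b_I=b(\psi_I)$.

On each child $I'$ of $I$, the function $\theta_I$ has a constant value $\theta_I(I')\in\{\pm1\}$. Define
$$
\rho_{I'}=\big(1+\theta_I(I')\,\psi_I\big)\,\rho_I . \tag{7}
$$
Then $0\le\rho_{I'}\le2\rho_I$. The space $W$ contains the indicator of every dyadic box $Q$ of level at most $s_{j+1}+2k$. For such $Q$, property (a) gives $\int_Q\rho_{I'}=\int_Q\rho_I=|Q|$. Thus $\rho_{I'}$ is a probability density that satisfies (U) with $s=s_{j+1}$, and the induction continues.

Let $\mu$ be the probability measure on the cube whose density at $(x,z)$ is $\rho_I(z)$, where $I$ is the interval of generation $T$ that contains $x$. Summing the increments in (7) shows that this density equals
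$$
1+\sum_{I\in\mathcal I}\theta_I(x)\,\psi_I(z)\,\rho_I(z).
$$
By (4) and (6),
$$
\langle f_\mu,e_{I,R}\rangle=\kappa\int\omega_I(x)\phi_R(z)\,d\mu=\frac{\kappa|I|}2\int\psi_I\phi_R\,\rho_I=\frac{\kappa|I|}{2}\,(b_I)_R . \tag{8}
$$
The construction makes finitely many choices, each from a finite set. Let $\mathcal A$ be the finite set of functions $f_\mu$ that it can produce.

**Radius and width.** By (8) and property (b),
$$
\mathrm{rad}(\mathcal A)^2\le\frac{\kappa^2}4\sum_{j<T}2^{jL}\cdot2^{-2jL}\cdot\Lambda2^{-s_j}=\frac{\kappa^2\Lambda}4\,T\,2^{-m}\le C\delta^2 .
$$

The density $\rho_I$ and the set $\Psi_I$ depend only on the Gaussian vectors of the strict ancestors of $I$, and $g_I$ is independent of these. Applying property (c) conditionally gives $\mathbb E\langle b_I,g_I\rangle\ge\alpha\sqrt{q_{s_j}}/25$ for $I\in\mathcal I_j$. By (8),
$$
w(\mathcal A)\ge\mathbb E\langle f_\mu,u\rangle=\frac\kappa2\sum_{I\in\mathcal I}|I|\;\mathbb E\langle b_I,g_I\rangle\ge\frac{\kappa\alpha}{50}\sum_{j<T}\sqrt{q_{s_j}}\ge c\,2^{-m/2}m^{d/2}.
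$$
Since $\delta\sqrt M\asymp2^{-m/2}m^{d/2}$, this proves (5). $\square$

**Theorem 6.4** (Lower bound for orthants). *For every $\gamma\le1/2$, $\ \mathrm{VC}_\gamma(\mathcal O_d)\ge cH_d(\gamma)$.*

*Proof.* Decreasing $c_1$ in Theorem 6.3 if necessary, we may assume $M\ge c_1H_d(\delta)$. Theorem 5.1 then gives the claim for $\gamma=c\sqrt m\,2^{-m}$, where $m$ is any sufficiently large multiple of $2L$. Consecutive values in this sequence have bounded ratio, and $\mathrm{VC}_\gamma$ is nonincreasing in $\gamma$. So the claim holds for all small $\gamma$. For the remaining values it follows from $\mathrm{VC}_\gamma(\mathcal O_d)\ge2$. $\square$

## 7 Summary and consequences

An orthant is a box, and an orthant in $d_0$ coordinates is computed by a tree of depth $d_0$. Theorems 4.1 and 6.4 therefore give, for all fixed $d,D\ge2$ and all $\gamma\le1/2$,
$$
\mathrm{VC}_\gamma(\mathcal R_d)\asymp\frac{\log^{d-1/2}(1/\gamma)}\gamma,\qquad 
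\mathrm{VC}_\gamma(\mathcal T_{d,D})\asymp\frac{\log^{\min(d,D)-1/2}(1/\gamma)}\gamma. \tag{9}
$$
By (2), dividing by $\epsilon$ gives the sample complexity. Thus, from depth two up to depth $d$, each additional level of the trees costs a factor of order $\log(1/\gamma)$ in the number of examples. The results also settle several related questions.

**Tusnády's problem.** For large $n$, (9) provides a set $S$ of $n$ points that is $\gamma$-shattered by $\mathcal R_d$ with $\gamma=c\,n^{-1}\log^{d-1/2}n$. Let $\chi\in\{\pm1\}^S$ be any coloring. By (1), some box $R$ satisfies
$$
\Big|2\sum_{p\in S\cap R}\chi_p-\sum_{p\in S}\chi_p\Big|\ge\gamma n .
$$
Hence either $R$ or a box containing all of $S$ has imbalance at least $\gamma n/3$. Together with Theorem 2.2, this shows that the worst-case discrepancy of $n$ points with respect to boxes in $\mathbb R^d$ is $\Theta(\log^{d-1/2}n)$.

**Entropy of distribution functions, and regression.** By Theorem 6.3 and Lemma 3.2, $\mathcal F_d$ contains $\exp(cH_d(\delta))$ functions with pairwise distances at least $c\delta$. Combining this with Theorem 2.4 and monotonicity, the logarithm $h(\epsilon)$ of the $L_2$ packing number of $\mathcal F_d$ satisfies, for small $\epsilon$,
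$$
h(\epsilon)\asymp\epsilon^{-1}\log^{d-1/2}(1/\epsilon).
$$

Now consider estimating $f\in\mathcal F_d$ from its values at $n$ uniformly random points, observed with standard Gaussian noise. Yang and Barron [19] treat uniformly bounded classes for which $\liminf_{\epsilon\to0}h(\beta\epsilon)/h(\epsilon)>1$ for some $\beta<1$. For these, the minimax squared $L_2$ risk is of order $\epsilon_n^2$, where $h(\epsilon_n)\asymp n\epsilon_n^2$. The minimax risk for $\mathcal F_d$ is therefore
$$
\Theta\big(n^{-2/3}(\log n)^{(2d-1)/3}\big).
$$
For the analogous problem on a lattice design, Fang, Guntuboyina and Sen [20] obtained this exponent of the logarithm as an upper bound, and $2(d-1)/3$ as a lower bound.

**Small balls of the Brownian sheet.** Let $\mathbb B(v)=\xi(\mathbf 1_{[0,v]})$ be the Brownian sheet, where $\xi$ is white noise on $[0,1]^d$. Take the system and the set $\mathcal A$ of Theorem 6.3, with $g_i=\xi(e_i)$, and let $U(v)=\int_{[0,v]}u$.

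The processes $U$ and $\mathbb B-U$ are independent, and (4) gives $\sup|U|\ge\max_{f\in\mathcal A}\langle f,u\rangle$. Put $\lambda=\frac12c_1\delta\sqrt M$. Anderson's inequality states that translating a symmetric convex set cannot increase its centered Gaussian measure. Together with (3) and (5), it gives
$$
\mathbb P[\sup|\mathbb B|\le\lambda]\le\mathbb P[\sup|U|\le\lambda]\le\exp\!\big(-c_1^2M/(8C_1^2)\big).
$$
Here $\lambda\asymp m^{d/2}2^{-m/2}$, so $M\asymp\lambda^{-2}\log^{2d-1}(1/\lambda)$. By monotonicity, the bound extends to all small $\lambda$. The opposite inequality, $\mathbb P[\sup|\mathbb B|\le\lambda]\ge\exp(-C\lambda^{-2}\log^{2d-1}(1/\lambda))$, is proved in [9]. Hence, for every $d\ge2$,
$$
-\log\mathbb P[\sup|\mathbb B|\le\lambda]\asymp\lambda^{-2}\log^{2d-1}(1/\lambda)\qquad(\lambda\to0).
$$

The bounds in (9) are tight in $\gamma$, but we have not determined how their constants grow with $d$, and the shattered sets are not explicit. It would be useful to have bounds that remain tight when the dimension grows as the margin shrinks.

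## A Proofs omitted from Section 6

### A.1 Proof of Lemma 6.1

Set $\Lambda=1200A/\alpha^2$ and $\eta=A/\Lambda^2$. In this proof, norms of functions are taken with respect to $\nu$. For $x\in\mathbb R^n$ write $\Phi x=\sum_ix_i\phi_i$, so that $\|\Phi x\|_2^2=\frac qn\,x^\top Gx$.

**Splitting the spectrum.** Let $V\subseteq\mathbb R^n$ be spanned by the eigenvectors of $G$ whose eigenvalues exceed $\Lambda$, and let $P$ be the orthogonal projection onto $V^\perp$. Since $\operatorname{tr}G^2\le An$, there are at most $An/\Lambda^2$ such eigenvalues, and their sum is at most $An/\Lambda\le\alpha n/2$. Therefore
$$
\dim V\le\eta n,\qquad\operatorname{tr}(PG)\ge\alpha n/2,
$$
and for all $x\in\mathbb R^n$,
$$
\|\Phi Px\|_1\le\|\Phi Px\|_2\le\sigma|x|,\qquad\text{where }\sigma^2=\Lambda q/n. \tag{10}
$$

Consider the random function $F=\Phi Pg$. Its value at a point $z$ is a centered Gaussian with variance $v(z)=|P(\phi_i(z))_i|^2\le q$. Moreover,
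$$
\int v\,d\nu=\frac qn\operatorname{tr}(PG)\ge\frac{\alpha q}2 .
$$
Using $\sqrt v\ge v/\sqrt q$, we get
$$
a:=\mathbb E\|F\|_1=\sqrt{2/\pi}\int\sqrt v\,d\nu\ge\alpha\sqrt q/3 .
$$

**The distance from a subspace.** Let $W'=W+\Phi V$. This subspace of $L_1(\nu)$ has dimension at most $2\eta n$. We show that $F$ is far from $W'$ with probability at least $1/2$.

Fix $f\in W'$. Since $F$ and $-F$ have the same law, the triangle inequality gives $\mathbb E\|F-f\|_1\ge a$. By (10), $\|F-f\|_1$ is a $\sigma$-Lipschitz function of $g$. So by (3),
$$
\mathbb P\big[\|F-f\|_1\le a/2\big]\le\exp\Big(-\frac{a^2}{8\sigma^2}\Big)\le\exp\Big(-\frac{\alpha^2n}{72\Lambda}\Big).
$$

By the usual volume estimate, the ball of radius $5a$ in $(W',\|\cdot\|_1)$ has an $a/4$-net of size at most
$$
41^{\dim W'}\le e^{8\eta n}\le\exp\Big(\frac{\alpha^2n}{144\Lambda}\Big).
$$
Choose $n_0$ so that $\exp(-\alpha^2n_0/(144\Lambda))\le1/4$. By the union bound, with probability at least $3/4$ every point of the net is at distance more than $a/2$ from $F$. By Markov's inequality, $\|F\|_1\le4a$ with probability at least $3/4$.

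Suppose that both events hold. Members of $W'$ with norm at most $5a$ are then at distance at least $a/4$ from $F$, and the other members are at distance at least $a$. Hence
$$
\mathbb E\,\operatorname{dist}_{L_1}(F,W')\ge a/8\ge\alpha\sqrt q/24. \tag{11}
$$

**Duality.** Let $\Psi_0$ be the set of all measurable $[-1,1]$-valued functions $\psi$ with $\int\psi f\,d\nu=0$ for every $f\in W'$. These functions satisfy (a).

For $\psi\in\Psi_0$ we have $\langle b(\psi),x\rangle=\int\psi\,\Phi x\,d\nu$, which vanishes for $x\in V$. Thus $b(\psi)=Pb(\psi)$, and by (10),
$$
|b(\psi)|^2=\int\psi\,\Phi Pb(\psi)\,d\nu\le\sigma|b(\psi)| .
$$
This proves (b). It also follows that $\langle b(\psi),g\rangle=\int\psi F\,d\nu$. By the Hahn–Banach theorem,
$$
\sup_{\psi\in\Psi_0}\langle b(\psi),g\rangle=\operatorname{dist}_{L_1}(F,W').
$$

The set $b(\Psi_0)$ is bounded in $\mathbb R^n$. So for any $\zeta>0$ there is a finite $\Psi\subseteq\Psi_0$ such that $b(\Psi)$ is a $\zeta$-net of $b(\Psi_0)$. Passing from $\Psi_0$ to $\Psi$ lowers the expected supremum by at most $\zeta\sqrt n$. For small enough $\zeta$, (11) gives (c). $\square$

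### A.2 Proof of Lemma 6.2

**The trace of $G$.** Fix $R\in\mathcal D_s$, and let $R^\circ$ be the product of the middle halves of its sides. Then $|R^\circ|=2^{-k-s}$, and $\phi_R\ge2^{-k}$ on $R^\circ$. The set $R^\circ$ is a disjoint union of dyadic boxes of level $s+2k$, so (U) gives $\int_{R^\circ}\rho=|R^\circ|$. Hence
$$
G_{RR}\ge2^s\cdot4^{-k}\cdot2^{-k-s}=\alpha .
$$

**The trace of $G^2$.** Fix $R\in\mathcal D_s$ of shape $r$, and a shape $r'$ of level $s$. Put $\ell=\sum_i\max(r_i'-r_i,0)$. If $R'$ has shape $r'$, then $R\cap R'$ is either empty or a dyadic box of level $s+\ell$. Since $0\le\phi_R\phi_{R'}\le\mathbf 1_{R\cap R'}$, condition (S) gives
$$
0\le G_{RR'}\le2^s\cdot2^{1+\ell/2}\cdot2^{-s-\ell}=2^{1-\ell/2}.
$$
The boxes of shape $r'$ are disjoint, so by (U) the sum of $G_{RR'}$ over them is at most $2^s\int_R\rho=1$. Consequently
$$
\sum_{R'\text{ of shape }r'}G_{RR'}^2\le2^{1-\ell/2}.
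$$

Because $r$ and $r'$ have the same level, $|r_i-r'_i|\le\ell$ for every $i$. So at most $(2\ell+1)^k$ shapes $r'$ correspond to a given $\ell$. Summing over $\ell$ gives $\sum_{R'\in\mathcal D_s}G_{RR'}^2\le A$, and summing over $R$ completes the proof. $\square$
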